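# Batched Multi-armed Bandits, One Instance at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Han, Ren and Zhou determined the worst-case regret of $K$-armed bandits with $M$ batches. We determine the regret of every individual instance. For each vector of gaps, known to the learner up to a relabeling of the arms, an explicit formula gives the optimal $M$-batch regret within logarithmic factors. A static grid attains it, and no adaptive grid does better. When $K>M$, it follows that the minimax lower bound holds on a single, announced gap vector. Up to a factor depending on $M$, that bound persists even if the learner watches all rewards and may stop a batch at any moment. When $K\le M$, either advantage removes the cost of batching. We also find the largest ratio between batched and sequential regret on one instance, which grows from $T^{1/(2^M-1)}$ to $T^{1/M}$ with the number of arms.

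## 1 Introduction and Main Results

Many sequential experiments are run in a few stages, each planned before its outcomes are seen. Gao, Han, Ren and Zhou [GHRZ19] found the worst-case cost of this restriction for multi-armed bandits. Their lower bounds exploit the learner's ignorance of how far apart the arms are: for each policy, they select a gap for which its schedule is badly tuned. This does not tell us which instances are hard, or whether any remain hard when the effect sizes are known or the outcomes can be monitored.

There are $K\ge2$ arms with Gaussian rewards of unit variance, a horizon $T\ge3$, and $M\le T$ batches. The batches are delimited by a grid $0=t_0\le t_1\le\dots\le t_M=T$. The pulls in batch $j$ are planned at time $t_{j-1}$, using past rewards and a random seed. We consider three increasingly powerful kinds of grid, the first two from [GHRZ19].

1. **Static grid:** all $t_j$ are fixed in advance.
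2. **Adaptive grid:** $t_j$ is chosen at time $t_{j-1}$.
3. **Monitored grid:** at time $t_{j-1}$ the learner plans a sequence of pulls up to time $T$. It sees each reward as it arrives and abandons the plan at a stopping time $t_j$. The last plan must be completed.

The third kind covers a continuously monitored trial whose randomization probabilities may be amended $M-1$ times.

A *profile* is a nonzero vector $\Delta$ with $0=\Delta_1\le\Delta_2\le\dots\le\Delta_K$. For a permutation $\sigma$, let $\mathbb E_\sigma$ refer to the instance in which arm $\sigma(i)$, called the arm of *rank* $i$, has mean $\mu^\star-\Delta_i$. If this arm is pulled $N_i(t)$ times by time $t$, the regret of a policy $\pi$ is $R_T(\pi)=\sum_i\Delta_iN_i(T)$. We study
$$
R^\star_M(\Delta)=\inf_\pi\max_\sigma\mathbb E_\sigma[R_T(\pi)],
$$
where $\pi$ ranges over $M$-batch policies with adaptive grids and may depend on $\Delta$ and $\mu^\star$. Thus only the labels are unknown, and $R_T^\star(\Delta)$ is the fully sequential value. We write $R^{\rm mon}_M(\Delta)$ for the same quantity with monitored grids.

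Let $S_k=\Delta_1+\dots+\Delta_k$. An *$M$-chain* is a sequence of integers $K=k_0>k_1>\dots>k_m\ge1$ with $0\le m\le M-1$ and $\Delta_{k_j+1}>0$ for $1\le j\le m$. Define
$$
\Phi_M(\Delta)=\min_{M\text{-chains}}\ \frac{W_1+\dots+W_m+TS_{k_m}}{k_m},
\qquad W_j=S_{k_{j-1}}\Big(1+\frac1{\Delta_{k_j+1}^2}\Big). \tag{1}
$$
We call the $W_j$ the *steps* of the chain and the ratio its *cost*. The step $W_j$ pays for narrowing the field from the best $k_{j-1}$ arms to the best $k_j$. The divisor appears because a random fraction of about $1/k_m$ of the arms already contains one of the best $k_m$.

Our first result shows that this cost can be attained.

**Theorem 1.** *For every profile $\Delta$ there is an $M$-batch policy $\pi$ with a static grid such that*
$$\max_\sigma\mathbb E_\sigma[R_T(\pi)]\le C\log^2(KT)\cdot\Phi_M(\Delta).$$

The main result is a matching lower bound, with no condition on the gaps.

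**Theorem 2.** *For every profile $\Delta$,*
$$R^\star_M(\Delta)\ge\frac{c\,\Phi_M(\Delta)}{\min\{M,\log T\}^3\log K}.$$

The formula also governs monitored grids, provided that the second-best arm is worth eliminating.

**Theorem 3.** *For every profile $\Delta$,*
$$R^{\rm mon}_M(\Delta)\ge(2M)^{-CM}\min\{\Phi_M(\Delta),\,T\Delta_2\}.$$

Put $\alpha_M=1/(2-2^{1-M})$. Over all instances with gaps at most $\sqrt K$, Theorems 1 and 3 of [GHRZ19] give the upper bound $\widetilde O(\sqrt KT^{\alpha_M})$ for a static grid and the lower bound $cM^{-2}\sqrt KT^{\alpha_M}$ for adaptive grids. The next two corollaries show how far that lower bound extends to fewer instances and to more policies.

**Corollary 1.** *If $K>M$, there is an explicit profile with gaps at most $\sqrt K$ such that*
$$R^\star_M(\Delta)\ge cM^{-2}\sqrt KT^{\alpha_M},\qquad R^{\rm mon}_M(\Delta)\ge(2M)^{-CM}\sqrt KT^{\alpha_M}.$$
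*If $K\le M$ and $T\ge K^2$, every profile with gaps at most $\sqrt K$ has $R^\star_M(\Delta)=\widetilde O(\sqrt{KT})$.*

**Corollary 2.** *Let $T\ge K^2$. With monitored grids and unknown gaps at most $\sqrt K$, the minimax regret is $\widetilde\Theta(\sqrt{KT})$ if $M\ge K$. If $M<K$, it is $\widetilde\Theta(\sqrt KT^{\alpha_M})$ up to a factor $(2M)^{CM}$. Hence $\Theta(\min\{K,\log\log T\})$ monitored batches are necessary and sufficient for regret $\widetilde O(\sqrt{KT})$.*

The other rate in [GHRZ19] is a factor $T^{1/M}$ in the problem-dependent regret. Its counterpart on a single instance depends on the number of arms.

**Theorem 4.** *Let $\rho=\sup_{\Delta:\,\Delta_K\le1}R^\star_M(\Delta)/R^\star_T(\Delta)$. If $K\le M$, then $\rho=\widetilde O(1)$. If $K>M$, then $\rho=\widetilde\Theta(b)$, where*
$$
b=\min_{0\le r\le M-1}b_r,\qquad b_r=\Big(T\,K^{2^{r+1}-2}\Big)^{\frac1{2^r(M+1-r)-1}}
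$$
*and $r$ ranges over integers.*

For fixed $K>M$, the value $b$ has order $T^{1/(2^M-1)}$, so the rest of the factor $T^{1/M}$ is the price of not knowing the gaps. For $K\ge\sqrt T$ we have $b=T^{1/M}$, and the whole factor is paid even when the gaps are known.

**Corollary 3.** *For $K\le T$, the number of batches necessary and sufficient for $\rho=\widetilde O(1)$ is*
$$\Theta\Big(\min\Big\{K,\ \log\log T+\frac{\log K}{\log\log T}\Big\}\Big).$$

In summary, (1) characterizes every instance under static and adaptive grids, within logarithmic factors. The policy in Theorem 1 has to be tuned to the profile. Indeed, for two arms $\Phi_2\le\Delta_2+1/\Delta_2$, whereas any single policy loses a factor $cM^{-2}T^{1/M}$ against this bound at some gap [GHRZ19, Theorem 3]. We leave open the exact logarithmic factors, the best dependence on $M$ in Theorem 3, and the value of $R^{\rm mon}_M$ when $T\Delta_2$ is much smaller than $\Phi_M$.

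### 1.1 Related works

Batched regret was studied in [CDS13], and the tradeoff with the number of batches was found for two arms in [PRCS16] and for $K$ arms in [GHRZ19]. Esfandiari et al. [EKMM21] obtain regret $\widetilde O(T^{1/M}\sum_{i:\Delta_i>0}1/\Delta_i)$ with an adaptive grid. Qiao and Wu [QW26] consider grids imposed by an adversary, and prove a lower bound for a particular grid by hiding two nearly tied arms among many. The lower bounds in these works concern a worst case or a specially built instance. We know of no earlier characterization of $M$-batch regret for every profile.

Benchmarks in which only the labels are hidden come from sequential pure exploration [ABM10, SJR17]. The related gap-entropy conjecture was recently resolved in [AKL26, YZZ26]. The closest work in this direction is by Katz-Samuels and Jamieson [KJ20], who combine such lower bounds with random subsets of arms to find a good arm. We borrow their subsampling idea, and our Lemma 2 is a form of the arm-swapping argument of Simchowitz, Jamieson and Recht [SJR17].

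For pure exploration in few rounds, lower bounds appear in [AAAK17, TZZ19]. The latter uses arms at many gap levels, as do our examples. Instance-sensitive numbers of batches are studied in [JZZ25, TD25] for algorithms that do not know the gaps.

Monitored grids are a version of the rare policy switch model (see [RYZ21]). Simchi-Levi and Xu [SX19] also prove lower bounds for a learner who sees every reward, but they charge for each change of arm. A monitored batch may contain any number of such changes.

### 1.2 Organization

Section 2 gives the policy and proves Theorem 1. Section 3 proves Theorems 2 and 3. Section 4 constructs extremal profiles and derives the remaining results. Two facts about $\Phi_M$ and the deferred proofs are in the appendices.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $\bar\Delta_k=S_k/k$, which is nondecreasing in $k$. For a nonempty set $A$ of arms, $\mathrm{avg}(A)$ is its average gap. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides factors polylogarithmic in $K$ and $T$. With $1/0=\infty$, the sequential analogue of (1) is
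$$
\Psi(\Delta)=\min_{k\in[K]}\frac1k\Big[\sum_{i>k}\Big(\Delta_i+\frac1{\Delta_i}\Big)+TS_k\Big].
$$
Set $M_0=\min\{K,\lceil\log_4T\rceil+2\}$, and note that $M_0\le T$. Lemma 9 in Appendix A shows that $\Phi_M\le12\Psi$ for $M\ge M_0$.

## 2 The Subsampled Elimination Policy

The policy is batched successive elimination [EMM06, GHRZ19], run on a random subset of the arms with a grid read off from a chain.

### 2.1 Description of the policy

Fix a chain attaining (1). Put $k=k_m$, $\ell=\log(2K^3T)$ and $f=\min\{1,\ell/k\}$. For $j\in[m]$ let
$$
\varepsilon_j=\Delta_{k_j+1},\quad n_j=\lceil288\ell/\varepsilon_j^2\rceil,\quad a_{j-1}=\lceil4fk_{j-1}\rceil,\quad t_j=\min\{T,\ t_{j-1}+a_{j-1}n_j\},
$$
and let $t_{m+1}=T$.

> **Algorithm 1.**
> 1. Include each arm in a set $Q$ independently with probability $f$. Let $A_0=Q$, or $A_0=[K]$ if $Q$ is empty.
> 2. In batch $j=1,\dots,m+1$, cycle through $A_{j-1}$ in a fresh uniformly random order.
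> 3. If $j\le m$ and each arm of $A_{j-1}$ received at least $n_j$ pulls in batch $j$, perform *test $j$*. Average the first $n_j$ of these rewards for each arm, and form $A_j$ by deleting the arms whose average is more than $\varepsilon_j/3$ below the largest. Otherwise set $A_j=A_{j-1}$.

### 2.2 Regret analysis

A static batch must be filled even when few arms remain. We therefore control the average gap of the active set.

*Proof of Theorem 1.* Fix $\sigma$, and let $Q_j$ consist of the arms of $Q$ with rank at most $k_j$. Draw in advance a separate sequence of rewards for each arm and batch. Let $E$ be the event that

- $Q_m\neq\emptyset$;
- $|Q_j|\le a_j$ for $0\le j<m$;
- for every arm and every $j\in[m]$, the average of its first $n_j$ rewards for batch $j$ is within $\varepsilon_j/12$ of its mean.

**Lemma 1.** $\mathbb P(E^c)\le1/(KT)$.

Assume $E$, and let $g$ be the smallest gap in $Q$. An arm deleted by test $j$ has gap greater than $g+\varepsilon_j/6$. Hence an arm of gap $g$ always stays active, and every survivor of test $j$ has gap at most $g+\varepsilon_j/2$.

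We claim that, for every $0\le j\le m$ with $t_j<T$, one of the following holds:

- (a) all arms of $A_j$ have gap at most $2g$;
- (b) $A_j\subseteq Q_j$, and either $j=0$ or test $j$ was performed.

Property (b) holds at $j=0$, and (a) passes from $j-1$ to $j$. Suppose that (b) holds at $j-1$ and $t_j<T$. Batch $j$ then has length $a_{j-1}n_j\ge|A_{j-1}|n_j$, so test $j$ is performed. If $g\ge\varepsilon_j/2$, we get (a). Otherwise all survivors have gap below $\Delta_{k_j+1}$, and we get (b).

In both cases
$$\mathrm{avg}(A_j)\le3\,\mathrm{avg}(Q_j). \tag{2}$$
This is clear under (a) and for $j=0$. Under (b) with $j\ge1$, each arm of $Q_j\setminus A_j$ was deleted by a test $s\le j$. Since $\varepsilon_s\ge\varepsilon_j$, its gap exceeds $g+\varepsilon_j/6\ge\mathrm{avg}(A_j)/3$, which gives (2).

By symmetry, $\mathbb E[\mathrm{avg}(Q_j)\mid Q_j\ne\emptyset]=\bar\Delta_{k_j}$. Given the first $j$ batches, each pull of batch $j+1$ is uniform on $A_j$. Thus (2) and Lemma 1 yield
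$$
\mathbb E_\sigma[R_T(\pi)]\le3\sum_{j=1}^ma_{j-1}n_j\bar\Delta_{k_{j-1}}+3T\bar\Delta_k+\frac{\Delta_K}K.
$$
Since $fk_{j-1}\ge1$, we have $a_{j-1}\le5\ell k_{j-1}/k$. Also $n_j\le288\ell(1+\varepsilon_j^{-2})$, so the $j$-th summand is at most $C\ell^2W_j/k$. Finally, every chain costs at least $S_K/K\ge\Delta_K/K$. ∎

## 3 Lower Bound

Fix a profile and a policy. Draw $\sigma$ uniformly at random, let $\mathbb P$ and $\mathbb E$ include this draw, and put $R=\mathbb E[R_T(\pi)]>0$. It suffices to bound $R$ from below.

The learner cannot sample a good arm heavily without risking the same treatment for every bad arm that still resembles it. A union bound over all such arms would lose a factor $K$. We avoid this loss by following only $M-1$ randomly chosen bad arms, one for each exploration batch.

### 3.1 Sentinel arms

This subsection applies to all three kinds of grid. Let $\delta\in(0,1/e]$, to be chosen later, and set $\eta=1/(8\log(1/\delta))$. Generate the rewards in advance, so that the $s$-th pull of an arm reveals the $s$-th entry of its sequence.

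Call a random variable $X\in[0,1]$ *$(i,i',n)$-local* if it is a function of $\sigma$, the seed, the first $n$ rewards of the arms of ranks $i,i'$, and all rewards of the other arms. Let $X'$ be the same function with its argument $\sigma$ replaced by $\sigma\circ(i\ i')$. Thus $X'$ is $X$ with the roles of the two ranks exchanged.

**Lemma 2.** *If $X$ is $(i,i',n)$-local and $n\max\{\Delta_i,\Delta_{i'}\}^2\le\eta$, then $\mathbb EX\le e\,\mathbb EX'+\delta$.*

If $Y\in[0,1]$ is determined by $\sigma$, the seed and the observations up to $t_j$, then
$$Y\cdot\mathbf 1\{N_i(t_j)\le n,\ N_{i'}(t_j)\le n\} \tag{3}$$
is $(i,i',n)$-local. To compute it, run the policy until $t_j$, and return $0$ as soon as it requests an $(n+1)$-th reward from either arm.

The next lemma says that a policy with small regret must sample some leading arm heavily before the last batch.

**Lemma 3.** *Let $1\le k<K$, $\Delta_{k+1}>0$, and let $n\ge 0$ be an integer with $n\Delta_{k+1}^2\le\eta$. Then*
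$$\mathbb P\big(N_i(t_{M-1})\le n\text{ for all }i\le k+1\big)\le\frac{4R}{T\bar\Delta_{k+1}}+(k+1)\delta.$$

Let $\kappa$ be the largest index with $T\bar\Delta_\kappa\le16R$. If $\kappa<K$, then
$$
\text{for }k=\kappa\text{ and }\delta\le\tfrac1{4(\kappa+1)},\text{ the bound in Lemma 3 is less than }\tfrac12. \tag{4}
$$

Now fix $k<K$ with $\Delta_{k+1}>0$, and a budget $B>0$. Starting from $u_0=K$ and $n_0=0$, define, as long as $u_{j-1}>k$,
$$n_j=\lfloor B/S_{u_{j-1}}\rfloor,\qquad u_j=\#\{i:\ n_j\Delta_i^2\le\eta\}.$$
The budget buys $n_j$ pulls of each remaining arm, and these pulls leave the ranks in $[u_j]$ hard to tell apart.

**Lemma 4.** *The sequence $u_j$ is nonincreasing and $n_j$ is nondecreasing. Either some $M$-chain ends at $k$ and has all steps at most $2B/\eta$, or $u_0,\dots,u_{M-1}$ all exceed $k$.*

In the second case, draw *sentinels* $I_1,\dots,I_{M-1}$, independently of each other and of everything else, with
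$$\mathbb P(I_j=i)=\Delta_i/S_{u_{j-1}},\qquad i\in[u_{j-1}].$$
By Markov's inequality,
$$
\mathbb P\big(N_{I_j}(T)>n_j\big)\le\frac{\sum_i\Delta_i\,\mathbb EN_i(T)}{S_{u_{j-1}}(n_j+1)}\le\frac RB. \tag{5}
$$
For $0\le j\le M-1$ put
$$
G_j=[k+1]\cup\{I_{j+1},\dots,I_{M-1}\},\qquad F_j=\{N_i(t_j)\le n_j\text{ for all }i\in G_j\}.
$$
Then $|G_j|\le M+k$ and $G_j\subseteq[u_j]$. Conditionally on the sentinels, Lemma 2 therefore applies with $n=n_j$ to any two ranks in $G_j$. The event $F_0$ is certain, while Lemma 3 bounds $\mathbb P(F_{M-1})$ from above. It remains to limit how fast $\mathbb P(F_j)$ can decrease.

### 3.2 Adaptive grid

**Lemma 5.** *If the grid is adaptive, some $M$-chain ends at $\kappa$ and has all steps at most $CM(M+\kappa)\log(M+\kappa)\,R$.*

*Proof.* If $\kappa=K$, take the chain with $m=0$. Otherwise let
$$k=\kappa,\qquad\delta=\frac1{4M(M+\kappa)},\qquad B=\frac{eR}\delta.$$
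The first case of Lemma 4 gives the required chain, so assume the second.

Condition on $I=(I_1,\dots,I_{M-1})$, and let $j\in[M-1]$ and $i\in G_j$. Both $i$ and $I_j$ lie in $G_{j-1}$. Because the grid is adaptive, the counts at time $t_j$ are decided at time $t_{j-1}$. Hence the indicator of
$$\{N_i(t_j)>n_j,\quad N_i(t_{j-1})\le n_{j-1},\quad N_{I_j}(t_{j-1})\le n_{j-1}\}$$
has the form (3). Exchanging $i$ and $I_j$ by Lemma 2 gives
$$
\mathbb P\big(F_{j-1},\,N_i(t_j)>n_j\mid I\big)\le e\,\mathbb P\big(N_{I_j}(T)>n_j\mid I\big)+\delta.
$$
Sum over $i\in G_j$, average over $I$, and apply (5). This gives
$$\mathbb P(F_{j-1}\setminus F_j)\le(M+\kappa)(eR/B+\delta)=\frac1{2M}.$$
Therefore $\mathbb P(F_{M-1})>1/2$, which contradicts (4). ∎

For large $M$ we use a bound that ignores the batches.

**Lemma 6.** *Every policy, including a fully sequential one, has $R\ge c\Psi/\log K$.*

*Proof of Theorem 2.* Since $T\bar\Delta_\kappa\le16R$, the chain in Lemma 5 costs at most $CM^3\log(M+K)R$. If $M<M_0$, then $M<K$ and $M\le C\log T$, and the theorem follows. If $M\ge M_0$, Lemmas 6 and 9 give $R\ge c\Phi_M/\log K$. ∎

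### 3.3 Monitored grid

The preceding proof fails under monitoring, because the learner may plan many pulls of an arm and cancel them if the arm turns out to be bad. However, the *order* of the planned pulls is still fixed in advance. With probability of order $1/M$ the sentinel comes first, and canceling its pulls also cancels those of the better arms.

*Proof of Theorem 3.* We may assume $\Delta_2>0$. Take
$$k=1,\qquad L=3(M+1),\qquad\delta=L^{1-M}/12,\qquad B=R/\delta.$$
In the first case of Lemma 4 we have $\Phi_M\le2MB/\eta\le(2M)^{CM}R$, since $S_1=0$. Assume the second case, condition on the sentinels $I$, and fix $j\in[M-1]$.

On $F_{j-1}$, every rank in $G_{j-1}$ has at most $n_{j-1}\le n_j$ pulls at time $t_{j-1}$. Consider what would happen if the plan for batch $j$ were followed to time $T$. For $i\in G_{j-1}$, let $D_i$ be the event that $F_{j-1}$ holds and $i$ would be the first rank in $G_{j-1}$ to reach a total of $n_j+1$ pulls. Let $D_0$ be the event that $F_{j-1}$ holds and no rank in $G_{j-1}$ would reach this total. These events partition $F_{j-1}$.

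The plan is known at time $t_{j-1}$, so $\mathbf 1_{D_i}$ is $(i,I_j,n_{j-1})$-local by (3). Exchanging $i$ and $I_j$ preserves $F_{j-1}$ and turns $D_i$ into $D_{I_j}$. Since $|G_{j-1}|\le M+1$, Lemma 2 gives
$$
\mathbb P(F_{j-1}\mid I)\le L\big(\mathbb P(D_0\cup D_{I_j}\mid I)+\delta\big).
$$
On $D_0\cup D_{I_j}$, either $N_{I_j}(T)>n_j$, or the batch ends before any rank in $G_{j-1}$ exceeds $n_j$ pulls. In the latter case $F_j$ holds. Averaging over $I$ and using (5), we obtain
$$\mathbb P(F_j)\ge\mathbb P(F_{j-1})/L-2\delta.$$
Thus $\mathbb P(F_{M-1})\ge L^{1-M}-4\delta=8\delta$. Lemma 3 gives $\mathbb P(F_{M-1})\le8R/(T\Delta_2)+2\delta$, and therefore $R\ge\frac34\delta\,T\Delta_2$. ∎

## 4 Extremal Profiles

A *ladder* is a profile with $k\ge1$ optimal arms and $M$ further levels. Level $j\in\{0,\dots,M-1\}$ consists of $q_j\ge1$ arms of gap $\varepsilon_j$, where $\varepsilon_0\ge\dots\ge\varepsilon_{M-1}>0$. Levels with larger indices receive smaller ranks. A ladder needs at least $M+1$ arms, which is the source of the threshold in our results.

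**Lemma 7.** *For a ladder, let $w=\min_{j\in[M-1]}q_{j-1}\varepsilon_{j-1}/\varepsilon_j^2$, with $w=\infty$ if $M=1$. Every $M$-chain ending at $k$ has a step of size at least $w$, and*
$$\Phi_M\ge\frac{\min\{w,\,T\varepsilon_{M-1}\}}{k+1}.$$

*Proof.* For a chain ending at $k$, put $r_0=-1$, and for $s\ge1$ let $r_s$ be the level of rank $k_s+1$. Then $r_m=M-1$ and $m\le M-1$, so $r_s\ge r_{s-1}+2$ for some $s$. Let $j=r_{s-1}+2$. The ranks in $[k_{s-1}]$ include all of level $j-1$, and $\Delta_{k_s+1}\le\varepsilon_j$. Hence $W_s\ge w$.

Every other chain ends above $k$, and so costs at least $T\bar\Delta_{k+1}=T\varepsilon_{M-1}/(k+1)$. ∎

### 4.1 Minimax regret

*Proof of Corollary 1.* Let $K>M$ and $a=T^{\alpha_M}$. Take one optimal arm, and divide the others as evenly as possible among the gaps
$$\varepsilon_j=M^{-2}\sqrt K\,a^{-(1-2^{-j})},\qquad0\le j\le M-1.$$
Then $q_j\ge K/(2M)$ and $\varepsilon_{j-1}/\varepsilon_j^2=M^2a/\sqrt K$. Consequently,
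$$w\ge\tfrac12M\sqrt K\,a,\qquad T\Delta_2=T\varepsilon_{M-1}=M^{-2}\sqrt K\,a.$$

Consider a policy with an adaptive grid. If $\kappa\ge2$, then $16R\ge T\Delta_2/2$. If $\kappa=1$, Lemmas 5 and 7 give $CM^3R\ge w$. In both cases $R\ge cM^{-2}\sqrt Ka$. The monitored bound follows from Theorem 3 and Lemma 7.

Now let $K\le M$ and $T\ge K^2$. Choosing $k=\#\{i:\Delta_i<\sqrt{K/T}\}$ gives $\Psi\le K^{3/2}+2\sqrt{KT}\le3\sqrt{KT}$. Apply Lemma 9 and Theorem 1. ∎

*Proof of Corollary 2.* For $M<K$, combine Corollary 1 with the upper bound of [GHRZ19] quoted in Section 1. For any $M$, Lemma 6 applied to $\Delta_2=\dots=\Delta_K=\sqrt{K/T}$ gives the lower bound $c\sqrt{KT}/\log K$.

For $M\ge K$, use ordinary successive elimination [EMM06]. Cycle through the active arms. After cycle $n$, delete those whose empirical mean is more than $2\omega_n$ below the largest, where $\omega_n^2=2\log(2K^2T^2)/n$. End a batch only when an arm is deleted, so that at most $K$ batches are used.

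With probability at least $1-1/(KT)$, all the empirical means are accurate to $\omega_n$. Then an optimal arm always survives, and an arm surviving cycle $n$ has gap at most $4\omega_n$. By Cauchy–Schwarz, the expected regret is at most $2S_K+C\sqrt{KT\log(KT)}=\widetilde O(\sqrt{KT})$.

For the last assertion, note that $\alpha_M-\frac12=1/(2^{M+1}-2)$. Hence $O(\log\log T)$ batches always suffice. If $M<K$ and $M\le\frac12\log_2\log T$, the lower bound exceeds $\sqrt{KT}$ by a factor $\exp(\Omega(\sqrt{\log T}))$. ∎

### 4.2 The price of batching

*Proof of Theorem 4.* Theorem 1 and Lemmas 6 and 9 give $R_T^\star=\widetilde\Theta(\Psi)$, and Theorems 1 and 2 give $R_M^\star=\widetilde\Theta(\Phi_M)$. Note that $1\le b\le b_0=T^{1/M}$. If $M\ge M_0$, then $\rho=\widetilde\Theta(1)$ by Lemma 9, and either $K\le M$ or $b\le4$. Otherwise $M<K$ and $M\le C\log T$, and it suffices to prove
$$\frac b{12M^3}\le\sup_{\Delta:\,\Delta_K\le1}\frac{\Phi_M}\Psi\le4Mb. \tag{6}$$

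Both bounds use the same recursion. For $H>0$, set
$$\varepsilon_0=1,\qquad\varepsilon_j^2=\frac{\varepsilon_{j-1}\min\{K,H\varepsilon_{j-1}\}}{bH}. \tag{7}$$
Using the first entry of the minimum for $r$ steps and the second afterwards gives an upper bound on $\varepsilon_{M-1}$. This bound is exact for some $r$, because the sequence is nonincreasing. With $\theta_r=1-2^{-r}$ and $\gamma_r=(M+1-r-2^{-r})/2>0$, we obtain
$$
\varepsilon_{M-1}=\min_r\Big(\frac K{bH}\Big)^{\theta_r}b^{-\frac{M-1-r}2}
=\min_r\Big(\frac{b_r}b\Big)^{\gamma_r}\Big(\frac1H\Big)^{\theta_r}\Big(\sqrt{\frac bT}\,\Big)^{1-\theta_r}. \tag{8}
$$

*Upper bound.* Let $k$ attain $\Psi$. If $k=K$, then $\Phi_M\le\Psi$. Otherwise take $H=k\Psi\ge2$, so that $TS_k\le H$ and $\sum_{i>k}1/\Delta_i\le H$. For every $\varepsilon>0$,
$$\sum_{i>k:\ \Delta_i\le\varepsilon}\Delta_i\le\varepsilon\min\{K,H\varepsilon\}. \tag{9}$$

Let $\varepsilon_*=\max\{1/H,\sqrt{b/T}\}\in[T^{-1/2},1]$. Taking $r$ with $b_r=b$ in (8) shows that $\varepsilon_{M-1}\le\varepsilon_*$. Let $m$ be the first index with $\varepsilon_m\le\varepsilon_*$. If $m=0$, then $b=T$ and $\Phi_M\le T\bar\Delta_K\le b\Psi$. Otherwise raise $\varepsilon_m$ to $\varepsilon_*$, and apply Lemma 8 to $k$ and $\varepsilon_1,\dots,\varepsilon_m$.

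By (7) and (9), each term $(1+\varepsilon_j^{-2})S_{k_{j-1}}$ is at most $2TS_k+2bH\le4bH$. For the final term there are two cases.

- If $\varepsilon_*=1/H$, no rank above $k$ has gap below $\varepsilon_*$, so $TS_{k_m}=TS_k\le H$.
- If $\varepsilon_*=\sqrt{b/T}$, then (9) gives $TS_{k_m}\le H+bH$.

Hence $\Phi_M\le4MbH/k=4Mb\Psi$.

*Lower bound.* Take $H=\sqrt{T/b}$. Since $b_r\ge b$ for all $r$, (8) gives $\varepsilon_{M-1}\ge1/H$. Thus $v_j=\min\{K,H\varepsilon_j\}\ge1$ for $0\le j\le M-1$.

Form a ladder with $q_j=\lceil v_j/(2M)\rceil\le v_j$ arms of gap $\varepsilon_j$, and let all other arms be optimal. Their number satisfies
$$k\ge K-M\lceil K/(2M)\rceil\ge K/(3M).$$
Indeed, the middle expression equals $K-M\ge1$ if $K\le2M$, and is at least $(K-2M+1)/2$ otherwise. Therefore
$$\Psi\le\frac2k\sum_j\frac{q_j}{\varepsilon_j}\le\frac{6M^2H}K.$$
By (7), $w\ge bH/(2M)$. Also $T\varepsilon_{M-1}\ge T/H=bH$. Lemma 7 now gives $\Phi_M\ge bH/(2MK)$, which proves (6). ∎

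*Proof of Corollary 3.* By Theorem 4, $M\ge K$ suffices, so let $M<K$. With $r=\lceil\log_2\log T\rceil$ and $M>r$, we have $\log b_r\le(1+2\log K)/(M-r)$, which proves sufficiency. Conversely, $2^r(M+1-r)\le2^M$ and $T\ge K$ imply
$$b\ge\max\{T^{1/(2^M-1)},\,K^{1/(M+1)}\},$$
which proves necessity. ∎

## A Auxiliary Lemmas

The first lemma builds a chain from thresholds on the gaps.

**Lemma 8.** *Let $k\in[K]$ and $\varepsilon_1\ge\dots\ge\varepsilon_m>0$. Put $k_0=K$ and $k_j=\max\{k,\#\{i:\Delta_i<\varepsilon_j\}\}$. If $M\ge\min\{m+1,K\}$, then*
$$\Phi_M\le\frac1k\Big[\sum_{j=1}^m(1+\varepsilon_j^{-2})S_{k_{j-1}}+TS_{k_m}\Big].$$

*Proof.* If $k_j<k_{j-1}$, then $\Delta_{k_j+1}\ge\varepsilon_j$. Deleting repeated entries leaves a chain with at most $\min\{m,K-1\}$ steps, which ends at $k_m\ge k$. ∎

**Lemma 9.** *If $M\ge M_0$, then $\Phi_M\le12\Psi$.*

*Proof.* Let $k$ be the largest index attaining $\Psi$. If $k=K$, use the chain with $m=0$. Otherwise $\Delta_{k+1}\ge T^{-1/2}$, since a smaller gap would make $k+1$ at least as good as $k$.

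Apply Lemma 8 with $m=\lceil\log_4T\rceil+1$ and $\varepsilon_j=2^{1-j}$. Then $T\le\varepsilon_m^{-2}\le4T$, so $k_m=k$. We bound the contribution of each rank to the bracket.

- A rank $i\le k$ contributes at most $(\frac{32}3+1)T\Delta_i$.
- A rank $i>k$ contributes $2\Delta_i$ at $j=1$. It appears at $j\ge2$ only when $\varepsilon_j^{-2}<4/\Delta_i^2$, and these terms sum to at most $32/(3\Delta_i)$. ∎

## B Proof of Main Lemmas

### B.1 Proof of Lemma 1

If $f=1$, the conditions on $Q$ hold surely. Otherwise $|Q_j|$ is binomial with mean $fk_j\ge\ell$. Hence $\mathbb P(Q_m=\emptyset)\le e^{-\ell}$, and the Chernoff bound gives $\mathbb P(|Q_j|>4fk_j)\le e^{-\ell}$.

Each of the $Km$ averages is inaccurate with probability at most $2\exp(-n_j\varepsilon_j^2/288)\le2e^{-\ell}$. Since $m\le K-1$, the total failure probability is at most $(1+m+2Km)e^{-\ell}\le2K^2e^{-\ell}=1/(KT)$. ∎

### B.2 Proof of Lemma 2

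Fix $\sigma$, let $\sigma'=\sigma\circ(i\ i')$, and write $X_\sigma$ for $X$ as a function of the seed and rewards. The laws of its arguments under $\sigma$ and $\sigma'$ differ only in $2n$ independent Gaussian coordinates, each shifted by $|\Delta_i-\Delta_{i'}|$.

Under $\sigma$, the log-likelihood ratio $\Lambda$ therefore has law $\mathcal N(v/2,v)$, where $v=2n(\Delta_i-\Delta_{i'})^2\le2\eta$. As $\eta\le1/8$,
$$\mathbb P_\sigma(\Lambda>1)\le\exp\Big(-\frac{(1-\eta)^2}{4\eta}\Big)\le e^{-1/(8\eta)}=\delta.$$
It follows that $\mathbb E_\sigma X_\sigma\le e\,\mathbb E_{\sigma'}X_\sigma+\delta$. Now average over $\sigma$, noting that $\sigma'$ is also uniform and that $\sigma=\sigma'\circ(i\ i')$. ∎

### B.3 Proof of Lemma 3

Let $F$ be the event in question. The final counts are decided at time $t_{M-1}$. By (3), the variable $N_i(T)\mathbf 1_F/T$ is $(i,i',n)$-local for all $i,i'\le k+1$. Lemma 2 gives
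$$\mathbb E[N_i(T)\mathbf 1_F]\le e\,\mathbb EN_{i'}(T)+\delta T.$$
Averaging over $i'\le k+1$ with weights $\Delta_{i'}/S_{k+1}$ bounds the left side by $eR/S_{k+1}+\delta T$.

The ranks above $k+1$ receive at most $R/\Delta_{k+1}\le R/\bar\Delta_{k+1}$ pulls in expectation. Summing over all ranks yields
$$T\,\mathbb P(F)\le\frac{(e+1)R}{\bar\Delta_{k+1}}+(k+1)\delta T,$$
and $e+1<4$. ∎

### B.4 Proof of Lemma 4

The value $u_j$ is a fixed nondecreasing function of $u_{j-1}$, and $u_1\le u_0$. This proves both monotonicity claims. It also shows that the sequence stays constant once two consecutive terms agree.

Suppose that $m\le M-1$ is the first index with $u_m\le k$. Then $u_0>\dots>u_{m-1}>k$. Set $k_j=u_j$ for $j<m$, and $k_m=k$. For $j\in[m]$ we have $k_j+1>u_j$, so $n_j\Delta_{k_j+1}^2>\eta$. In particular $n_j\ge1$, and
$$W_j\le S_{u_{j-1}}(n_j+n_j/\eta)\le2B/\eta.\qquad∎$$

### B.5 Proof of Lemma 6

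If $\kappa=K$, then $\Psi\le16R$. Otherwise take $\delta=1/(4(\kappa+1))$, and put $\nu_i=\lfloor\eta/\Delta_i^2\rfloor$ for $i>\kappa$. By (4) and a union bound, some rank $r\le\kappa+1$ satisfies $\mathbb P(N_r(T)>\nu_{\kappa+1})\ge2\delta$.

Fix $i>\kappa$ with $i\ne r$. Let $D$ be the event that rank $r$ receives its $(\nu_i+1)$-th pull at a time when rank $i$ has had at most $\nu_i$ pulls. Its indicator is $(r,i,\nu_i)$-local, and $\Delta_r\le\Delta_i$. Since $\nu_i\le\nu_{\kappa+1}$, Lemma 2 gives
$$
2\delta\le\mathbb P(D)+\mathbb P(N_i(T)>\nu_i)\le(e+1)\,\mathbb P(N_i(T)>\nu_i)+\delta.
$$
Thus $\mathbb P(N_i(T)>\nu_i)\ge\delta/4$. This also holds when $i=r=\kappa+1$, by the choice of $r$.

Finally, $\nu_i+1\ge\frac\eta2(1+\Delta_i^{-2})$, so
$$R\ge\frac{\delta\eta}8\sum_{i>\kappa}\Big(\Delta_i+\frac1{\Delta_i}\Big).$$
Taking $k=\kappa$ in the definition of $\Psi$ gives $\Psi\le(64/\eta+16)R\le CR\log K$. ∎
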